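\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stopping the dual maximization early: sharp complexity of multi-step gradient descent ascent for composite nonconvex strongly-concave minimax problems}
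\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent ascent (GDA) takes one ascent step per descent step, while gradient descent maximization (GDMax) solves the dual problem. We determine the complexity of the methods in between, and find that the best of them beats both ends by a factor $\sqrt\kappa$. We allow convex regularizers on both variables and assume that the coupling function is $L$-smooth and $\mu$-strongly concave for all values of the primal variable, with $\kappa=L/\mu$. Suppose that each descent step is followed by $K$ ascent steps of size $1/L$. With the best constant primal stepsize, $\Theta\big((\kappa/K+\min\{K,\kappa\})L\Delta_0\varepsilon^{-2}\big)$ iterations are needed in the worst case to reach primal residual $\varepsilon$ and dual residual $\varepsilon/\sqrt\kappa$. Here $\Delta_0$ combines the initial gap and the initial residual. For $K\approx\sqrt\kappa$, the number of primal gradients is optimal among all zero-respecting first-order methods, although the method has no momentum or extrapolation. Two short anchored runs of the same method extend the bound to stationarity of the primal function. On Xu's multiplier reformulation of the decentralized problem, with one exact averaging per iteration, the dependence of the communication complexity on $\kappa$ drops from $\kappa$ to $\sqrt\kappa$. Without a dual regularizer, it drops from $\kappa^2$ to $\sqrt\kappa$ for the original problem.

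\medskip
\noindent{\bf Keywords:} composite minimax problem, nonconvex strongly-concave, multi-step gradient descent ascent, decentralized algorithm, iteration complexity.
\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:prob}
\min_{x\in\RR^{n_1}}\max_{y\in\RR^{n_2}}\ F(x,y):=f(x,y)+g(x)-h(y),
\end{equation}
where $f$ is $L$-smooth and nonconvex strongly-concave (NCSC) with modulus $\mu$, and $g,h$ are closed convex functions. We write $\kappa=L/\mu$ and $\kappa_y=L_y/\mu$, where $L_y\le L$ is the smoothness constant of $f(x,\cdot)$. In the decentralized version, $f=\frac1m\sum_{i=1}^m f_i$ and only agent $i$ of a network knows $f_i$.

A basic design question is how much work to spend on $y$ between two updates of $x$. The standard analysis of GDA permits a primal stepsize of order $1/(\kappa^2L)$, and exact maximization permits $1/(\kappa L)$. This gain motivates the decentralized method D-GDMax of Xu \cite{xu}, in which a multiplier replaces dual consensus so that each agent can maximize locally. It suggests that a more accurate dual update always allows a longer primal step.

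We show that it does not. As the inner loop gets longer, the largest safe primal stepsize first grows and then shrinks. Its peak is of order $1/(\sqrt\kappa L)$, and the peak occurs far from exact maximization: there the inner loop is only guaranteed to reduce the distance to the maximizer by a factor of about $1-1/\sqrt\kappa$.

\subsection{Existing descent ascent methods for minimax problems}
Lin, Jin and Jordan \cite{ljj} prove an $O(\kappa^2\varepsilon^{-2})$ bound for GDA, and Bo\c{t} and B\"ohm \cite{bb} analyze alternating proximal steps. Multi-step GDA \cite{nouiehed} and GDMax \cite{jnj,ljj} are analyzed as inexact gradient descent on the primal function. That function has smoothness of order $\kappa L$, so this route does not give fewer than order $\kappa\varepsilon^{-2}$ primal steps. Adding a moving proximal center to GDA gives $O(\kappa\varepsilon^{-2})$ \cite{yang}. Accelerated proximal point schemes reach $\tilde O(\sqrt\kappa\varepsilon^{-2})$ \cite{ljj2,zhang}, which matches the lower bounds of \cite{li,zhang} for the joint gradient oracle up to logarithms; see \cite{wu} for recent sharp oracle bounds. These schemes add momentum and regularized subproblems, so they do not tell us what plain descent and ascent steps can do.

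The closest results on plain steps are local or need convexity. A stepsize ratio of order $\kappa$ suffices for GDA near a nondegenerate local minimax point \cite{lfdj}. For strongly-convex strongly-concave problems, alternating GDA has a near-optimal local rate \cite{zwlg} and a better global rate than simultaneous GDA \cite{lcy}.

In the decentralized setting, D-GDMax takes $O(\kappa\varepsilon^{-2})$ iterations on its reformulation, and $O(\kappa^2\varepsilon^{-2})$ on the original problem when $h$ is smooth \cite{xu}. The single-ascent-step method of \cite{mkx} takes $O(\kappa^2\varepsilon^{-2})$ rounds on the reformulation. For strongly convex minimization, ProxSkip \cite{proxskip} accelerates communication by taking a random number of local steps with mean about $\sqrt\kappa$. We know of no earlier global result in which a fixed number of plain ascent steps accelerates an NCSC method.

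\subsection{Contributions}
All upper bounds hold under Assumption~\ref{as:f}. Unlike the assumption in \cite{xu}, it requires smoothness and concavity also for $x\notin\dom(g)$, and it requires $f(x,\cdot)$ to be smooth and strongly concave on the whole space.

\emph{First}, we determine the admissible primal stepsizes of multi-step GDA up to a universal constant. For $K$ ascent steps of size $\beta\le1/L_y$, let
\begin{equation}\label{eq:astar}
\tau=K\beta,\qquad \bar\tau=\min\{\tau,1/\mu\},\qquad
\alpha^*=\min\Big\{\frac{\bar\tau\mu}{L},\ \frac1{\bar\tau L^2}\Big\}.
\end{equation}
The residual \eqref{eq:res} tends to zero whenever the primal stepsize is at most $c\alpha^*$ (Theorem~\ref{thm:main}). For $\kappa\ge2$ it can diverge when the stepsize exceeds $32\alpha^*$, and the best constant stepsize gives iteration complexity $\Theta(\Delta_0/(\alpha^*\varepsilon^2))$ (Theorem~\ref{thm:sharp}).

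\emph{Second}, the choice $\tau=1/\sqrt{L\mu}$ uses $O(\sqrt\kappa\varepsilon^{-2})$ $x$-gradients and $O((\sqrt\kappa+\kappa_y)\varepsilon^{-2})$ $y$-gradients. No zero-respecting method improves the first count, even if $y$-gradients are free (Theorem~\ref{thm:lower}). When $\kappa_y\le\sqrt\kappa$, one can take $K=1$, and plain alternating GDA uses $O(\sqrt\kappa\varepsilon^{-2})$ gradients of both kinds. This covers the distributionally robust logistic regression in \cite{xu}, where $\kappa_y=1$. When $\kappa_y\gg\sqrt\kappa$, accelerated schemes still use fewer $y$-gradients.

\emph{Third}, applying the method to the reformulation of \cite{xu} improves the dependence on $\kappa$ in all three complexity measures of that paper (Theorem~\ref{thm:dec} and Table~\ref{tab}). Our version averages exactly in each iteration, whereas D-GDMax only averages over neighbors.

\begin{table}[ht]
\centering\small
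\caption{Dependence on the condition numbers of the coefficient of $\varepsilon^{-2}$, for stationarity of the primal function. Constants, logarithms and network factors are omitted. In the decentralized rows, the number of communication rounds has the same order as the number of $x$-gradients.}\label{tab}
\medskip
\begin{tabular}{|l|l|c|c|c|}\hline
Problem & Method & $x$-stepsize & \#$x$-grad. & \#$y$-grad.\\\hline\hline
centralized & GDA \cite{ljj} & $1/(\kappa^2L)$ & $\kappa^2$ & $\kappa^2$\\
 & GDMax \cite{xu} & $1/(\kappa L)$ & $\kappa$ & $\kappa\sqrt{\kappa_y}$\\
 & accelerated schemes \cite{ljj2,zhang} & -- & $\sqrt\kappa$ & $\sqrt\kappa$\\
 & Theorem~\ref{thm:three} & $1/(\sqrt\kappa L)$ & $\sqrt\kappa$ & $\sqrt\kappa+\kappa_y$\\\hline
decentralized, & D-GDMax \cite{xu} & $1/(\kappa L)$ & $\kappa$ & $\kappa\sqrt{\kappa_y}$\\
reformulation & Theorem~\ref{thm:dec}(i) & $1/(\sqrt\kappa L)$ & $\sqrt\kappa$ & $\sqrt\kappa+\kappa_y$\\\hline
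decentralized, & D-GDMax \cite{xu} & $1/(\kappa L)$ & $\kappa^2$ & $\kappa^2\sqrt{\kappa_y}$\\
original, $h\equiv0$ & Theorem~\ref{thm:dec}(ii) & $1/(\sqrt\kappa L)$ & $\sqrt\kappa$ & $\sqrt\kappa+\kappa_y$\\\hline
\end{tabular}
\end{table}

The proof draws on three older ideas. Combining an energy balance for the velocities with one for $F$ goes back to Brayton and Moser \cite{bm} in continuous time. Alternating GDA conserves a modified energy on bilinear games \cite{bgp}. Testing convexity against both past and future iterates is the idea behind Zames--Falb multipliers \cite{zf}, whose use in optimization is developed in \cite{lrp}. The new part is a band-limited version of this test that handles nonlinear coupling and an inner loop of any length.

\subsection{Notation}
Let $z=(x,y)$, $p(x)=\max_y\{f(x,y)-h(y)\}$, $\phi=p+g$ and $\phi^*=\inf\phi$. With $\partial_xF=\nabla_xf+\partial g$ and $\partial_yF=\nabla_yf-\partial h$, define
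\begin{equation}\label{eq:res}
\cR(z)^2=\dist(0,\partial_xF(z))^2+\kappa\,\dist(0,\partial_yF(z))^2,\qquad
\Delta_0=[F(z_0)-\phi^*]_++\frac{\cR(z_0)^2}{L},
\end{equation}
where $z_0$ is the starting point. This weighting of the two residuals is the one used in \cite{yang}. For a sequence $a=(a_t)_{t\in\ZZ}$, let $\|a\|_2^2=\sum_t\|a_t\|^2$ and $\|a\|_\infty=\sup_t\|a_t\|$. For a scalar kernel $\chi$, let $(\chi a)_t=\sum_k\chi_ka_{t-k}$, $\chi'_k=\chi_k-\chi_{k-1}$ and $\|\chi\|_1=\sum_k|\chi_k|$. The letter $C$ denotes universal constants that may change from line to line.

\subsection{Outline}
Sect.~\ref{sec:alg} describes the method, Sect.~\ref{sec:analysis} proves the upper bounds, and Sect.~\ref{sec:lower} gives the lower bounds. Sect.~\ref{sec:concl} lists what remains open.

\section{The algorithm and its decentralized formulation}\label{sec:alg}
\begin{center}
\fbox{\parbox{0.93\textwidth}{
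{\bf Algorithm 1: multi-step proximal GDA for \eqref{eq:prob}}\\[2pt]
{\bf Input:} $z_0=(x_0,y_0)$ with $\cR(z_0)<\infty$, stepsizes $\alpha,\beta>0$, and an integer $K\ge1$.\\
{\bf For} $t=1,2,\ldots$\\
\hspace*{1.5em}$x_t=\prox_{\alpha g}\big(x_{t-1}-\alpha\nabla_xf(x_{t-1},y_{t-1})\big)$ and $y_{t,0}=y_{t-1}$;\\
\hspace*{1.5em}$y_{t,j}=\prox_{\beta h}\big(y_{t,j-1}+\beta\nabla_yf(x_t,y_{t,j-1})\big)$ for $j=1,\ldots,K$;\\
\hspace*{1.5em}$y_t=y_{t,K}$.}}
\end{center}

A quadratic example shows why a short inner loop can help. Let $g=h=0$ and
\begin{equation}\label{eq:quad}
f(x,y)=\tfrac A2\|x\|^2+B\ip xy-\tfrac\mu2\|y\|^2 .
\end{equation}
With $q=(1-\beta\mu)^K$, the iteration is
\begin{equation}\label{eq:lin}
x_t=(1-\alpha A)x_{t-1}-\alpha By_{t-1},\qquad y_t=qy_{t-1}+(1-q)\tfrac B\mu x_t .
\end{equation}
Eliminating $y$ gives $x_{t+1}=x_t-\alpha(1-q)\nabla p(x_t)+q(1-\alpha A)(x_t-x_{t-1})$. Thus the lag of $y$ acts as momentum, and exact maximization ($q=0$) removes it. At the best parameters, the resulting oscillation loses only a fraction of about $1/\sqrt\kappa$ of its energy per step. The difficulty is to show that no nonlinearity in $f$, $g$ or $h$ can feed energy back faster than that.

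For $f=\frac1m\sum_if_i$ we use the reformulation of \cite{xu}, with a rescaled multiplier. Let $Y=(y^i)_{i=1}^m$ and $\Lambda=(\lambda^i)_{i=1}^m$ carry the inner product $\frac1m\sum_i\ip\cdot\cdot$, and restrict $\Lambda$ to the subspace $\sum_i\lambda^i=0$. The reformulation is
\begin{equation}\label{eq:ref}
\min_{x,\Lambda}\max_Y\ g(x)+\frac1m\sum_{i=1}^m\big(f_i(x,y^i)+L\ip{\lambda^i}{y^i}-h(y^i)\big).
\end{equation}
On \eqref{eq:ref}, the descent step of Algorithm 1 reads
\[
x_t=\prox_{\alpha g}\Big(x_{t-1}-\frac\alpha m\sum_i\nabla_xf_i(x_{t-1},y^i_{t-1})\Big),\qquad
\lambda^i_t=\lambda^i_{t-1}-\alpha L\Big(y^i_{t-1}-\frac1m\sum_ly^l_{t-1}\Big).
\]
Each agent then repeats $y^i\leftarrow\prox_{\beta h}(y^i+\beta\nabla_yf_i(x_t,y^i)+\beta L\lambda^i_t)$ exactly $K$ times, without communication. On a connected undirected network of diameter $D$, the averages take at most $2D$ rounds along a breadth-first spanning tree.

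\section{Convergence analysis}\label{sec:analysis}
\subsection{Assumptions}
\begin{assumption}\label{as:f}
The functions $g,h$ are proper, closed and convex, $f$ is differentiable, and $\phi^*>-\infty$. Moreover, for some $0<\mu\le L_y\le L$:
\begin{itemize}
\item[(i)] $\nabla f$ is $L$-Lipschitz on $\RR^{n_1}\times\dom(h)$;
\item[(ii)] for every $x\in\RR^{n_1}$, $f(x,\cdot)$ is $\mu$-strongly concave and $L_y$-smooth on $\RR^{n_2}$.
\end{itemize}
\end{assumption}
As usual, the maximizer $y^*(x)$ is then $\kappa$-Lipschitz, and $\nabla p(x)=\nabla_xf(x,y^*(x))$ is $2\kappa L$-Lipschitz \cite{ljj,xu}. Throughout this section, $\beta\le1/L_y$ and $\alpha\le1/L$.

\medskip\noindent{\bf Roadmap of analysis.} Each update satisfies a convexity inequality, and we study its slack when it is tested at the iterate $k$ steps earlier or later. A conservation law shows that the total slack at any lag is at most the total slack at lags $0$ and $1$, up to error terms. A filtering argument shows the opposite: the slack at lags $0$ and $1$ is at most a small fraction of a weighted average of the slack over all lags. Hence the slack is no larger than the error terms. Strong concavity then shows that the ascent steps undo only a fraction of the descent.

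\subsection{Preparatory results}
For $t\ge1$, put
\[
a_t=x_t-x_{t-1},\quad b_t=y_t-y_{t-1},\quad \delta_{t,j}=y_{t,j}-y_{t,j-1},\quad G_t=F(x_t,y_t)-F(x_t,y_{t-1}).
\]
The proximal steps give $\zeta_{t,j}:=\nabla_yf(x_t,y_{t,j-1})-\delta_{t,j}/\beta\in\partial h(y_{t,j})$ and
\[
u_t:=\nabla_xf(z_t)-\nabla_xf(z_{t-1})-a_t/\alpha\in\partial_xF(z_t),\qquad
v_t:=\nabla_yf(z_t)-\zeta_{t,K}\in\partial_yF(z_t).
\]
Let $u_0,v_0$ be the least-norm elements of $\partial_xF(z_0)$ and $\partial_yF(z_0)$, and let $e_t=\alpha\|u_t\|^2+\tau\|v_t\|^2$. Define the slack functions
\begin{align*}
P_{t,j}(y)&=f(x_t,y_{t,j-1})+\ip{\nabla_yf(x_t,y_{t,j-1})}{y-y_{t,j-1}}-f(x_t,y),\\
S_{t,j}(y)&=P_{t,j}(y)+h(y)-h(y_{t,j})-\ip{\zeta_{t,j}}{y-y_{t,j}},\qquad S_t=\tfrac1K\textstyle\sum_{j=1}^KS_{t,j},\\
Q_t(x)&=F(x,y_{t-1})-F(x_t,y_{t-1})+\tfrac1\alpha\ip{a_t}{x-x_t}.
\end{align*}
Then $0\le P_{t,j}\le S_{t,j}$, and $S_{t,j}+F(x_t,\cdot)$ is affine on $\dom(h)$ with slope $\delta_{t,j}/\beta$. Hence
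\begin{equation}\label{eq:affine}
S_t=\ell_t-F(x_t,\cdot),\quad\text{where $\ell_t$ is affine with slope } b_t/\tau .
\end{equation}
The optimality condition for $x_t$ and the smoothness of $f(\cdot,y_{t-1})$ give
\begin{equation}\label{eq:Qlow}
Q_t(x)\ge-\tfrac L2\big(\|a_t\|^2+\|x-x_{t-1}\|^2\big).
\end{equation}

\begin{lemma}\label{lem:basic}
For every $t\ge1$:
\begin{itemize}
\item[(a)] $G_t\ge\frac1{2\beta}\sum_j\|\delta_{t,j}\|^2\ge\frac\tau2\|v_t\|^2$;
\item[(b)] $\alpha\|u_t\|^2\le\frac4\alpha\|a_t\|^2+2\alpha L^2\|b_t\|^2$;
\item[(c)] $F(z_t)-F(z_{t-1})\le G_t-\frac1{2\alpha}\|a_t\|^2$;
\item[(d)] $\max\{G_t,\frac\mu8\|b_t\|^2\}\le\Gamma_t:=\frac1\mu(\|v_{t-1}\|^2+L^2\|a_t\|^2)$.
\end{itemize}
\end{lemma}
\begin{proof}
The first inequality in (a) is the usual ascent property of a proximal gradient step. The map $y\mapsto y+\beta\nabla_yf(x_t,y)$ is nonexpansive, so $\beta\|v_t\|\le\|\delta_{t,K}\|\le\cdots\le\|\delta_{t,1}\|$, which gives the second. Part (b) follows from the definition of $u_t$, and (c) from \eqref{eq:Qlow} at $x=x_{t-1}$.

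For (d), $F(x_t,\cdot)$ has a supergradient at $y_{t-1}$ of norm at most $\|v_{t-1}\|+L\|a_t\|$. So $y_{t-1}$, and therefore $y_t$, is within $\Gamma_t$ of the maximum value. Both points are then within distance $\sqrt{2\Gamma_t/\mu}$ of $y^*(x_t)$.
\end{proof}

Fix a horizon $T\ge1$. Until the end of Proposition~\ref{prop:slack}, we \emph{freeze} the sequence outside it: $z_t=z_0$ for $t\le0$ and $z_t=z_T$ for $t\ge T$. For $t\notin[1,T]$ we then have $a_t=0$ and $b_t=0$. For such $t$, keep the formula for $Q_t$ and set $S_t=F(z_t)-F(x_t,\cdot)$. Now \eqref{eq:affine} holds for all $t\in\ZZ$.

To account for the frozen parts, let $\bar u=\|u_0\|+\|u_T\|$ and $\bar v=\|v_0\|+\|v_T\|$. Let $o_t=1$ if $t\notin[1,T]$ and $o_t=0$ otherwise, and set
\[
\omega^y_t(y)=o_t\bar v\|y-y_t\|,\qquad
\omega^x_t(x)=o_t\bar u\|x-x_t\|+\tfrac L2\big(\|a_t\|^2+\|x-x_{t-1}\|^2\big).
\]
The subgradient inequalities at $z_0$ and $z_T$, together with \eqref{eq:Qlow}, show that $S_t\ge-\omega^y_t$ and $Q_t\ge-\omega^x_t$ for all $t$. Therefore
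\[
\hat S_t:=S_t+2\omega^y_t\ge|S_t|,\qquad \hat Q_t:=Q_t+2\omega^x_t\ge|Q_t| .
\]
For a lag $k\in\ZZ$, define
\[
\sigma^y_k=\sum_{t\in\ZZ}S_t(y_{t-k}),\quad \sigma^x_k=\sum_{t\in\ZZ}Q_t(x_{t-k}),\quad \sigma_k=\sigma^y_k+\sigma^x_k,\quad
\hat\sigma_k=\sum_{t\in\ZZ}\big(\hat S_t(y_{t-k})+\hat Q_t(x_{t-k})\big).
\]
Each sum has finitely many nonzero terms. Finally, let
\[
\Sigma=\sigma_0+\sigma_1+L\|a\|_2^2,\qquad
\cN=L\|a\|_2^2+\bar u\|a\|_\infty+\bar v\|b\|_\infty+G_T .
\]
Since $\sigma^x_0=0$ and $\sigma^x_1\ge-\frac L2\|a\|_2^2$, we have $\Sigma\ge\sigma^y_0+\sigma^y_1\ge0$.

\begin{lemma}[Conservation of slack]\label{lem:cons}
For all $k,t\in\ZZ$, we have $\sigma_k+\sigma_{1-k}=\sigma_0+\sigma_1$ and
\begin{align}
\hat\sigma_k&\le\Sigma+6(1+k^2)\cN,\label{eq:lag}\\
\cE_t:=\tfrac1\tau\|b_t\|^2+\tfrac1\alpha\ip{a_t}{a_{t+1}}&\le C(\Sigma+\cN).\label{eq:energy}
\end{align}
\end{lemma}
\begin{proof}
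In $Z(t,s):=S_t(y_s)+Q_{s+1}(x_t)$, the value $F(x_t,y_s)$ cancels:
\[
Z(t,s)=\ell_t(y_s)-F(x_{s+1},y_s)+\tfrac1\alpha\ip{a_{s+1}}{x_t-x_{s+1}} .
\]
Taking a difference in each argument gives
\begin{equation}\label{eq:mixed}
\begin{aligned}
&Z(t+1,s)-Z(t,s)-Z(t+1,s-1)+Z(t,s-1)\\
&\qquad=\tfrac1\tau\ip{b_{t+1}-b_t}{b_s}+\tfrac1\alpha\ip{a_{s+1}-a_s}{a_{t+1}}.
\end{aligned}
\end{equation}
Let $Z_k=\sum_tZ(t,t-k)=\sigma^y_k+\sigma^x_{1-k}$ and $U_k=\sum_t\big(\frac1\tau\ip{b_t}{b_{t-k}}-\frac1\alpha\ip{a_t}{a_{t-k}}\big)$. Summing \eqref{eq:mixed} over $t$ with $s=t+1-k$ yields $2Z_k-Z_{k-1}-Z_{k+1}=U_k-U_{k-1}$. So $Z_{k+1}-Z_k+U_k$ does not depend on $k$. As $U_k=U_{-k}$, we get $Z_{k+1}-Z_k=Z_{1-k}-Z_{-k}$. Thus $Z_k+Z_{1-k}=\sigma_k+\sigma_{1-k}$ does not depend on $k$.

At most $|k|$ indices $t\notin[1,T]$ have $z_{t-k}\ne z_t$, and $\sum_t\|x_{t-k}-x_{t-1}\|^2\le(k-1)^2\|a\|_2^2$. Hence
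\[
\hat\sigma_k-\sigma_k\le L\big(1+(k-1)^2\big)\|a\|_2^2+2k^2\big(\bar u\|a\|_\infty+\bar v\|b\|_\infty\big).
\]
Add this inequality for $k$ and $1-k$, and use $\hat\sigma_{1-k}\ge0$, to obtain \eqref{eq:lag}.

Adding \eqref{eq:mixed} for $s=t$ and $s=t+1$ gives
\[
\cE_{t+1}-\cE_t=Z(t+1,t+1)-Z(t,t+1)-Z(t+1,t-1)+Z(t,t-1).
\]
Since $\cE_t=0$ for $t\le0$, it follows that $\cE_t\le\sum_{k=-1}^2\hat\sigma_k$. This proves \eqref{eq:energy}.
\end{proof}

Next we fix a low-pass filter. Let $\theta=1/100$, and let $I$ be the unit impulse. The proof of the following lemma is in the appendix.

\begin{lemma}\label{lem:filter}
There is a universal even kernel $\chi$ with $\sum_k\chi_k=1$ and $\sum_kk^2|\chi_k|<\infty$ that has the following properties. Let $H=I-\chi$ and $\psi=2\chi-\chi*\chi$, so that $H^2:=H*H=I-\psi$. Then $\|\chi'\|_1\le\theta$ and $\|\psi'\|_1\le\theta$. Moreover, every sequence $x$ with finitely supported increments $a$ satisfies
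\begin{equation}\label{eq:poincare}
\|Hx\|_2\le C\|Ha\|_2 .
\end{equation}
\end{lemma}

For a function $\varphi$ on $\dom(h)$, write
\[
\cL_t\varphi=\sum_k\chi'_k\varphi(y_{t-k}),\qquad |\varphi|_t=\sum_k|\chi'_k|\,|\varphi(y_{t-k})| .
\]
If $\varphi$ is affine with slope $w$, summation by parts gives $\cL_t\varphi=\ip w{(\chi b)_t}$. This identity lets us bound a slope in the slowly varying direction $(\chi b)_t$ by function values with small weights.

\begin{lemma}[Inner loop]\label{lem:inner}
Let $\Pi_t=S_t(y_{t-1})-S_t(y_t)+\frac1\tau\|(Hb)_t\|^2$. There are numbers $\nu_t\ge0$ with $\sum_t\nu_t\le3\theta\Sigma+C\cN$ such that, for all $t\in\ZZ$,
\begin{equation}\label{eq:inner}
S_t(y_{t-1})+S_t(y_t)+\tfrac1\tau\|(Hb)_t\|^2\le5\Pi_t+8\nu_t .
\end{equation}
\end{lemma}
\begin{proof}
Set $\nu_t=|S_t|_t+2|S_{t+1}|_t+4L\|a_{t+1}\|^2$ for $1\le t<T$, $\nu_T=|S_T|_T+G_T$, and $\nu_t=0$ otherwise. Then $\sum_t\nu_t\le\sum_k|\chi'_k|(\hat\sigma_k+2\hat\sigma_{k+1})+4\cN$, and \eqref{eq:lag} gives the bound on the sum.

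For $t\notin[1,T]$ both slack terms in \eqref{eq:inner} vanish, so it holds. Fix $t\in[1,T]$ and put
\[
r_j=\delta_{t,j}-\tfrac1K(\chi b)_t,\qquad \Omega=\tfrac1\beta\sum_j\|r_j\|^2,\qquad
\epsilon_j=P_{t,j}(y_{t,j})=S_{t,j}(y_{t,j}),\qquad E=\sum_j\epsilon_j .
\]
Note that $\sum_jr_j=(Hb)_t$, so $\frac1\tau\|(Hb)_t\|^2\le\Omega$.

\emph{Step 1: $E\le\nu_t+\Omega/2$.} For $t=T$, Lemma~\ref{lem:basic}(a) gives $E\le\frac{L_y}2\sum_j\|\delta_{T,j}\|^2\le G_T$. Now let $t<T$, $x^+=2x_{t+1}-x_t$ and $\varsigma=L\|a_{t+1}\|^2$. On $\dom(h)$ we have $|f(x_t,\cdot)+f(x^+,\cdot)-2f(x_{t+1},\cdot)|\le\varsigma$. The function
\[
W=2\big(P_{t+1,1}+f(x_{t+1},\cdot)\big)-f(x^+,\cdot)+\varsigma
\]
is convex, because the term in parentheses is affine. On $\dom(h)$ it satisfies $0\le W-f(x_t,\cdot)\le2P_{t+1,1}+2\varsigma$. By the sandwich theorem, there is an affine function that is at least $f(x_t,\cdot)$ everywhere and at most $W$ on $\dom(h)$. Define $P_{t,K+1}$ as this function minus $f(x_t,\cdot)$. Then
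\begin{equation}\label{eq:sandwich}
P_{t,K+1}\ge0\ \text{ on }\RR^{n_2},\qquad P_{t,K+1}\le2P_{t+1,1}+2\varsigma\ \text{ on }\dom(h).
\end{equation}

For $1\le j\le K$, the function $P_{t,j}-P_{t,j+1}$ is affine with slope $w_j=-\nabla P_{t,j+1}(y_{t,j-1})$. Since $P_{t,j+1}$ is nonnegative and $L_y$-smooth, $P_{t,j+1}(y_{t,j-1})\ge\frac\beta2\|w_j\|^2$. Hence
\[
\epsilon_j-P_{t,j+1}(y_{t,j})=\ip{w_j}{\delta_{t,j}}-P_{t,j+1}(y_{t,j-1})
\le\tfrac1K\cL_t(P_{t,j}-P_{t,j+1})+\tfrac1{2\beta}\|r_j\|^2 .
\]
Here $P_{t,j+1}(y_{t,j})$ is zero for $j<K$, and at most $2\varsigma$ for $j=K$. Summing over $j$ gives
\[
E\le2\varsigma+\tfrac1K\big(|P_{t,1}|_t+|P_{t,K+1}|_t\big)+\Omega/2 .
\]
Step 1 follows from \eqref{eq:sandwich}, $P_{t,1}\le KS_t$ and $P_{t+1,1}\le KS_{t+1}$.

\emph{Step 2: $\Omega\le2\nu_t+2\Pi_t$.} The function $S_{t,i}-S_{t,j}$ is affine with slope $(\delta_{t,i}-\delta_{t,j})/\beta$, and $S_{t,j}(y_{t,j-1})\ge0$. So for all $i,j\in\{1,\ldots,K\}$,
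\begin{equation}\label{eq:incr}
S_{t,i}(y_{t,j})-S_{t,i}(y_{t,j-1})\le\epsilon_j+\tfrac1K\cL_t(S_{t,i}-S_{t,j})+\tfrac1\beta\ip{r_i-r_j}{r_j}.
\end{equation}
Sum over $j$ and average over $i$. The terms with $\cL_t$ cancel, which leaves
\[
S_t(y_t)-S_t(y_{t-1})\le E+\tfrac1\tau\|(Hb)_t\|^2-\Omega .
\]
Thus $\Omega\le E+\Pi_t$, and Step 1 gives the claim.

\emph{Step 3.} Now sum \eqref{eq:incr} only over $j>i$, add $S_{t,i}(y_{t,i})=\epsilon_i$, and average over $i$. This gives
\[
S_t(y_t)\le E+|S_t|_t+\tfrac1\tau\sum_{i<j}\ip{r_i}{r_j}\le E+\nu_t+\Omega/2\le4\nu_t+2\Pi_t .
\]
The left side of \eqref{eq:inner} equals $\Pi_t+2S_t(y_t)$, so the proof is complete.
\end{proof}

The next lemma is an energy estimate for the high-frequency part of the iterates. Let
\[
V=\tfrac1\alpha\|Ha\|_2^2+\tfrac1\tau\|Hb\|_2^2 .
\]

\begin{lemma}[High frequencies]\label{lem:high}
It holds that
\[
\sum_t\Pi_t+\sigma^x_1+\tfrac1\alpha\|Ha\|_2^2\le CL\sqrt{\alpha\tau}\,V+3\theta\Sigma+C\cN .
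\]
\end{lemma}
\begin{proof}
All series below converge absolutely, by \eqref{eq:lag} and because $a,b$ have finite support. Let
\[
\Xi=\sum_k(H^2)_k\sum_s\big(f(x_{s+k},y_s)-f(x_{s+k},y_{s-1})\big).
\]
We evaluate $\sum_{t,k}(H^2)_k\big(S_t(y_{t-k})-S_t(y_{t-k-1})\big)$ in two ways. By $H^2=I-\psi$, it equals $\sigma^y_0-\sigma^y_1-\sum_k\psi'_k\sigma^y_k$. By \eqref{eq:affine}, it equals $\frac1\tau\|Hb\|_2^2-\Xi$; the values of $h$ drop out because $\sum_k(H^2)_k=0$. Hence
\[
\sum_t\Pi_t=\Xi-\sum_k\psi'_k\sigma^y_k .
\]
The same computation for $Q_t$, using that $H^2$ is even, gives
\[
\sigma^x_1+\tfrac1\alpha\|Ha\|_2^2=-\tilde\Xi-\sum_k\psi'_k\sigma^x_k,\qquad
\tilde\Xi=\sum_k(H^2)_k\sum_s\big(f(x_{s+k},y_{s-1})-f(x_{s+k-1},y_{s-1})\big).
\]
For each $k$, the inner sums of $\Xi$ and $\tilde\Xi$ add up to $f(z_T)-f(z_0)$. So $\Xi+\tilde\Xi=0$, and the left side of the lemma equals $2\Xi-\sum_k\psi'_k\sigma_k$. By \eqref{eq:lag}, $|\sum_k\psi'_k\sigma_k|\le\theta\Sigma+C\cN$. In view of \eqref{eq:poincare}, it remains to prove
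\begin{equation}\label{eq:Xi}
|\Xi|\le L\|Hx\|_2\|Hb\|_2+\theta\Sigma+C\cN .
\end{equation}

Since $H$ is even, $\Xi=\sum_n\sum_{i,k}H_iH'_k\,f(x_{n-i},y_{n-k})$. Let $\xi_n=(Hx)_n$ and $\varphi_n(y)=\ip{\nabla_xf(x_n,y)}{\xi_n}$. As $\sum_iH_i=0$, Taylor expansion around $x_n$ gives, for $y\in\dom(h)$,
\[
\Big|\sum_iH_if(x_{n-i},y)-\varphi_n(y)\Big|\le\tfrac L2\sum_i|H_i|\,\|x_{n-i}-x_n\|^2 .
\]
The right side sums over $n$ to at most $CL\|a\|_2^2$, and $\|H'\|_1\le3$. Therefore
\begin{equation}\label{eq:taylor}
\Big|\Xi-\sum_n\sum_kH'_k\varphi_n(y_{n-k})\Big|\le C\cN .
\end{equation}

The function $\varphi_n$ is $L\|\xi_n\|$-Lipschitz on $\dom(h)$. We claim that concavity also forces it to be nearly affine. For a probability distribution on $\{y_0,\ldots,y_T\}$, write $J(\varphi)=\varphi(\EE y)-\EE\varphi(y)$. Let $M=3/\theta$. Both functions $f(x_n\pm M\xi_n,\cdot)$ are concave, so Taylor expansion in $x$ yields
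\[
0\le J\big(f(x_n\pm M\xi_n,\cdot)\big)\le J\big(f(x_n,\cdot)\big)\pm MJ(\varphi_n)+LM^2\|\xi_n\|^2 .
\]
By the convexity of $h$ and of $\omega^y_n$,
\[
J\big(f(x_n,\cdot)\big)\le J\big(F(x_n,\cdot)\big)=\EE S_n(y)-S_n(\EE y)\le\EE\hat S_n(y).
\]
Hence $|J(\varphi_n)|\le\frac1M\EE\hat S_n(y)+ML\|\xi_n\|^2$.

The positive and negative parts of $H'$ have equal mass, and $\sum_kH'_ky_{n-k}=(Hb)_n$. Normalize the two parts to probability distributions and apply the last bound to each. Using the Lipschitz bound between their means, we get
\[
\Big|\sum_kH'_k\varphi_n(y_{n-k})\Big|\le L\|\xi_n\|\,\|(Hb)_n\|+\frac1M\sum_k|H'_k|\hat S_n(y_{n-k})+3ML\|\xi_n\|^2 .
\]
Sum over $n$, and use \eqref{eq:lag} and $\|Hx\|_2\le C\|a\|_2$. With \eqref{eq:taylor}, this proves \eqref{eq:Xi}.
\end{proof}

\subsection{Global convergence and convergence rate results}
\begin{proposition}\label{prop:slack}
There is a universal $c_0\in(0,1]$ such that, if $\alpha\tau L^2\le c_0$, then
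\[
\sum_{t=1}^T\big(S_t(y_{t-1})+S_t(y_t)\big)\le C\big(L\|a\|_2^2+e_0+e_T+G_T\big).
\]
\end{proposition}
\begin{proof}
Write
\[
\Sigma+V=\big(\sigma^y_0+\sigma^y_1+\tfrac1\tau\|Hb\|_2^2\big)+\big(\sigma^x_1+L\|a\|_2^2+\tfrac1\alpha\|Ha\|_2^2\big).
\]
Bound the first bracket by Lemma~\ref{lem:inner}. The second is nonnegative, so it is at most five times itself. Lemma~\ref{lem:high} then gives
\[
\Sigma+V\le CL\sqrt{\alpha\tau}\,V+39\theta\Sigma+C\cN .
\]
For small $c_0$ we conclude that $\Sigma+V\le C\cN$.

It remains to bound $\cN$. Let $\cM=\max_t(\frac1\alpha\|a_t\|^2+\frac1\tau\|b_t\|^2)$. From $a=Ha+\chi a$ we get $\|a_{t+1}-a_t\|\le2\|Ha\|_2+\theta\|a\|_\infty$. Combined with \eqref{eq:energy}, this gives $\cM\le C\cN+2\sqrt{\cM V}+\theta\cM$. Hence $\cM\le C\cN$, and so
\[
\cN\le L\|a\|_2^2+G_T+2\sqrt{(e_0+e_T)\cM}\le L\|a\|_2^2+G_T+C(e_0+e_T)+\cN/2 .
\]
The claim follows because its left side is at most $\Sigma$.
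\end{proof}

\begin{theorem}[Global convergence]\label{thm:main}
There are universal constants $c,C>0$ such that the following holds. Let Assumption~\ref{as:f} hold, $K\ge1$, $0<\beta\le1/L_y$, and $0<\alpha\le c\alpha^*$ with $\alpha^*$ as in \eqref{eq:astar}. Then Algorithm 1 satisfies
\begin{equation}\label{eq:main}
\sum_{t=1}^\infty\cR(z_t)^2\le\sum_{t=1}^\infty\big(\|u_t\|^2+\kappa\|v_t\|^2\big)\le\frac{C\Delta_0}\alpha .
\end{equation}
In particular, every limit point $\bar z$ of $(z_t)$ has $\cR(\bar z)=0$.
\end{theorem}
\begin{proof}
Take $c\le1$. Then $\alpha\le1/L$ and $\kappa\alpha\le\tau$. We first show that, for every $T$,
\begin{equation}\label{eq:gain}
\sum_{t=1}^T\big(G_t+\alpha L^2\|b_t\|^2\big)\le\frac1{4\alpha}\sum_{t=1}^T\|a_t\|^2+C\Delta_0+\frac C{\tau\mu}(e_T+G_T).
\end{equation}

{\bf Case I: $\tau\mu\le4$.} Here $\alpha\tau L^2\le4c\le c_0$ for small $c$. The function $S_t$ is nonnegative and $\mu$-strongly convex, so $S_t(y_{t-1})+S_t(y_t)\ge\frac\mu4\|b_t\|^2$. By \eqref{eq:affine}, $G_t=\frac1\tau\|b_t\|^2+S_t(y_{t-1})-S_t(y_t)$. Hence
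\[
G_t+\alpha L^2\|b_t\|^2\le\frac{12}{\tau\mu}\big(S_t(y_{t-1})+S_t(y_t)\big).
\]
Apply Proposition~\ref{prop:slack}. Since $L/(\tau\mu)\le c/\alpha$ and $e_0/(\tau\mu)\le\cR(z_0)^2/L$, we get \eqref{eq:gain} for small $c$.

{\bf Case II: $\tau\mu>4$.} Here $\alpha\le c/(\kappa L)$. By Lemma~\ref{lem:basic}(a) and (d), $\|v_t\|^2/\mu\le\Gamma_t/2$. Hence $\sum_{t=1}^T\Gamma_t\le\frac2\mu\|v_0\|^2+2\kappa L\sum_{t=1}^T\|a_t\|^2$. As $G_t+\alpha L^2\|b_t\|^2\le9\Gamma_t$, we get \eqref{eq:gain} for $c\le1/72$.

Next, sum Lemma~\ref{lem:basic}(c) and use $F(z_T)\ge\phi^*-\|v_T\|^2/(2\mu)$. With \eqref{eq:gain}, this bounds $\frac1\alpha\sum_{t=1}^T\|a_t\|^2$ by $C\Delta_0+\frac C{\tau\mu}(e_T+G_T)$. Using \eqref{eq:gain} again, together with Lemma~\ref{lem:basic}(a) and (b), we obtain
\begin{equation}\label{eq:dich}
\sum_{t=1}^T(e_t+G_t)\le C\Delta_0+\frac C{\tau\mu}(e_T+G_T).
\end{equation}

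Suppose that $\dom(g)$ and $\dom(h)$ are bounded. Then $e_T$ is bounded in $T$ by its definition, and so is $G_T$ by Lemma~\ref{lem:basic}(d). Thus the series on the left of \eqref{eq:dich} converges, and its terms tend to zero. Letting $T\to\infty$ gives $\sum_{t\ge1}e_t\le C\Delta_0$.

In general, fix $T_0$. Choose a closed ball $B_x$ whose interior contains $x_0,\ldots,x_{T_0}$. Choose a closed ball $B_y$ whose interior contains $y^*(B_x)$ and all $y_{t,j}$ with $t\le T_0$. Add the indicator functions of $B_x$ and $B_y$ to $g$ and $h$. This preserves Assumption~\ref{as:f}, the first $T_0$ iterations, $\cR(z_0)$, and the values of $\phi$ on $B_x$. So it does not increase $\Delta_0$, and the bounded case gives $\sum_{t=1}^{T_0}e_t\le C\Delta_0$. Since $T_0$ is arbitrary and $\tau\ge\kappa\alpha$, \eqref{eq:main} follows. The claim on limit points holds because $\partial g$ and $\partial h$ have closed graphs.
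\end{proof}

\subsection{Complexity results}
The quantity $\alpha^*$ is largest at $\tau=1/\sqrt{L\mu}$, where it equals $1/(\sqrt\kappa L)$. Accordingly, we set
\begin{equation}\label{eq:tuned}
K=\Big\lceil\frac{\kappa_y}{\sqrt\kappa}\Big\rceil,\qquad \beta=\frac1{K\sqrt{L\mu}},\qquad \alpha=\frac{c}{36\sqrt\kappa L}.
\end{equation}
The factor $36$ keeps Theorem~\ref{thm:main} applicable to the modified problems below, whose smoothness constants are at most $6L$. Such a change of $L$ alters $\cR$ and $\Delta_0$ only by constant factors.

\begin{corollary}\label{cor}
Under Assumption~\ref{as:f}, let $0<\varepsilon^2\le L\Delta_0$. Algorithm 1 with $\beta\le1/L_y$ and $\alpha=c\alpha^*$ reaches $\cR(z_t)\le\varepsilon$ within $O(\Delta_0/(\alpha^*\varepsilon^2))$ iterations. With the parameters \eqref{eq:tuned}, it uses $O(\sqrt\kappa L\Delta_0/\varepsilon^2)$ $x$-gradients and $O((\sqrt\kappa+\kappa_y)L\Delta_0/\varepsilon^2)$ $y$-gradients.
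\end{corollary}

This is immediate from \eqref{eq:main}. Since $u_t$ and $v_t$ are computable, a suitable iterate can be recognized.

The criterion in \cite{xu} is the proximal gradient of the primal function. We call $x$ an \emph{$\varepsilon$-stationary point of $\phi$} if
\[
\tfrac1\eta\big\|x-\prox_{\eta g}\big(x-\eta\nabla p(x)\big)\big\|\le\varepsilon\quad\text{for }\eta=\tfrac1{\kappa L}.
\]
As in \cite{yang}, we pass to this criterion by solving one proximal subproblem. \emph{Anchoring at $\bar x$} means running Algorithm 1 on $\hat F=F+L\|x-\bar x\|^2$, whose residual we denote by $\hat\cR$. Consider three consecutive runs with the parameters \eqref{eq:tuned}, each started from the last point of the previous one:
\begin{enumerate}
\item anchored at $x_0$, until $\hat\cR\le\varepsilon$;
\item without an anchor, until $\cR\le\varepsilon$;
\item anchored at the current $x$, until $\hat\cR\le\varepsilon/\kappa$.
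\end{enumerate}

\begin{theorem}\label{thm:three}
Under Assumption~\ref{as:f}, let $\Delta\ge\phi(x_0)-\phi^*$ and $0<\varepsilon^2\le L\Delta$. The three runs return a $C\varepsilon$-stationary point of $\phi$ after
\begin{equation}\label{eq:count}
O\Big(\frac{\sqrt\kappa L\Delta}{\varepsilon^2}+\sqrt\kappa\ln\Big(2\kappa+\frac{\cR(z_0)}\varepsilon\Big)\Big)
\end{equation}
iterations. Each iteration uses one $x$-gradient and $O(1+\kappa_y/\sqrt\kappa)$ $y$-gradients.
\end{theorem}
\begin{proof}
The function $\hat F$ is $L$-strongly convex in $x$. It has a saddle point $(\hat x,\hat y)$, where $\hat x$ minimizes $\hat\phi=\phi+L\|\cdot-\bar x\|^2$. For every $z$,
\begin{equation}\label{eq:eb}
\|x-\hat x\|\le C\hat\cR(z)/L,\qquad \hat F(z)-\hat\phi(\hat x)\le C\hat\cR(z)^2/L .
\end{equation}
The first bound holds because strong monotonicity gives $L\|x-\hat x\|^2+\mu\|y-\hat y\|^2\le\hat\cR(z)^2/L$. The second follows from it, since $\hat F(z)\le\hat F(\hat x,y)+\hat\cR(z)\|x-\hat x\|$.

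Apply Theorem~\ref{thm:main} to an anchored run, starting from its $t$-th iterate. By \eqref{eq:eb}, $\sum_{s>t}\hat\cR(z_s)^2\le n\hat\cR(z_t)^2$ with $n=C\sqrt\kappa$. So the tails of this series contract by the factor $n/(n+1)$, and
\begin{equation}\label{eq:linear}
\hat\cR(z_t)^2\le(n+1)\Big(\frac n{n+1}\Big)^t\hat\cR(z_0)^2 .
\end{equation}
At the start of runs 1 and 3 we have $\hat\cR=\cR$. Hence these two runs cost the second term of \eqref{eq:count}.

In run 1, $\hat\phi(\hat x)\le\phi(x_0)$, and so $L\|\hat x-x_0\|^2\le\Delta$. By \eqref{eq:eb}, its last point $z$ satisfies
\[
F(z)-\phi^*\le\Delta+C\varepsilon^2/L,\qquad \cR(z)\le\varepsilon+2L\|x-x_0\|\le C\sqrt{L\Delta}.
\]
Thus run 2 starts with $\Delta_0\le C\Delta$ and costs the first term of \eqref{eq:count}.

In run 3, \eqref{eq:eb} at the starting point gives $\|\hat x-\bar x\|\le C\varepsilon/L$. As $2L(\bar x-\hat x)\in\nabla p(\hat x)+\partial g(\hat x)$, the point $\hat x$ is $C\varepsilon$-stationary. The output is within $C\varepsilon/(\kappa L)$ of $\hat x$, and the proximal gradient mapping is $4\kappa L$-Lipschitz. So the output is $C\varepsilon$-stationary too.
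\end{proof}

\subsection{Consequences for the decentralized problem}
\begin{theorem}\label{thm:dec}
Suppose that Assumption~\ref{as:f} holds and that every $f_i$ satisfies its parts (i) and (ii). Let the network be undirected and connected with diameter $D\ge1$. Start from $\Lambda=0$, and let $\cR$ denote the residual of \eqref{eq:ref}. In each case below, if $0<\varepsilon^2\le L\Delta$, the number of iterations is bounded by \eqref{eq:count}. An iteration takes $O(D)$ communication rounds, and one $x$-gradient and $O(1+\kappa_y/\sqrt\kappa)$ $y$-gradients per agent.
\begin{itemize}
\item[(i)] Let $\Delta\ge g(x_0)+\frac1m\sum_i\max_y\{f_i(x_0,y)-h(y)\}-\phi^*$. With anchors on $(x,\Lambda)$, the three runs return a $C\varepsilon$-stationary point of the primal function of \eqref{eq:ref}.
\item[(ii)] Let $h\equiv0$ and $\Delta\ge\phi(x_0)-\phi^*$. With anchors on $x$ only, the three runs return a $C\varepsilon$-stationary point of the original primal function $\phi$.
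\end{itemize}
\end{theorem}
\begin{proof}
Problem \eqref{eq:ref} satisfies Assumption~\ref{as:f} with constants $2L$, $L_y$ and $\mu$. Restricting $Y$ to equal blocks shows that its primal function is at least $\phi(x)\ge\phi^*$. So (i) follows from Theorem~\ref{thm:three}.

For (ii), Appendix~\ref{app:eb} shows that \eqref{eq:eb} holds for the reformulation anchored on $x$, with $\hat x$ and $\hat\phi$ those of the \emph{original} problem. It also shows that $\hat\phi(\hat x)$ is the saddle value of the anchored reformulation. These are the only properties of the anchored problem that the proof of Theorem~\ref{thm:three} uses.
\end{proof}

\begin{remark}
The bounds in \cite{xu} carry a factor $(1-\rho)^{-2}$, where $\rho$ is the contraction factor of the mixing matrix. The Chebyshev argument of \cite{cfm}, applied to the symmetric part of that matrix, gives $D=O(\ln(2m)/\sqrt{1-\rho})$. Also, if $h\equiv0$ and the $f_i$ do not depend on $x$, then \eqref{eq:linear} gives a linear rate for strongly concave consensus problems. It takes $O(\sqrt\kappa\ln(2\kappa/\delta))$ averaging steps to reduce the residual by a factor $\delta\in(0,1)$, with a fixed rather than a random number of local gradient steps between them; compare \cite{proxskip}.
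\end{remark}

\section{Lower complexity bounds}\label{sec:lower}
\subsection{Sharpness for every length of the inner loop}
We now also allow $K=\infty$, meaning exact maximization, with $\bar\tau=1/\mu$.

\begin{theorem}\label{thm:sharp}
Let $\kappa\ge2$, $1\le K\le\infty$, $0<\beta\le1/L_y$ and $0<\varepsilon^2\le L\Delta/20$. For every $\alpha>0$, there are a problem satisfying Assumption~\ref{as:f} with $g=h=0$, and a starting point with $\Delta_0\le\Delta$, such that Algorithm 1 has
\[
\cR(z_t)>\varepsilon\quad\text{for all }t\le\frac{\Delta}{512\,\alpha^*\varepsilon^2}.
\]
If $\alpha>32\alpha^*$, they can be chosen so that also $\cR(z_t)\to\infty$.
\end{theorem}
\begin{proof}
First let $\alpha\le32\alpha^*$. Take $f(x,y)=\varphi(x)-\frac\mu2y^2$, where $\varphi$ is the Huber function that equals $\frac L2x^2$ for $|x|\le2\varepsilon/L$ and has slope $\pm2\varepsilon$ elsewhere. Start from $z_0=(\Delta/(4\varepsilon),0)$. Then $\Delta_0\le\Delta/2+4\varepsilon^2/L\le\Delta$, and $\cR(z_t)=2\varepsilon$ for $t\le\Delta/(16\alpha\varepsilon^2)$.

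Now let $\alpha>32\alpha^*$, and use \eqref{eq:quad} with $B=L/2$. The linear map \eqref{eq:lin} has determinant $(1-\alpha A)q$ and trace $1-\alpha A+q-\alpha(1-q)B^2/\mu$. Moreover, $\bar\tau\mu/2\le1-q\le\bar\tau\mu$.

If $\alpha^*=1/(\bar\tau L^2)$, take $A=0$. At $-1$, the characteristic polynomial equals $2(1+q)-\alpha(1-q)B^2/\mu<0$. Otherwise $\alpha^*=\bar\tau\mu/L$ and $(\bar\tau\mu)^2\le1/\kappa\le1/2$. In this case take $A=-L/4$, so that the determinant is at least $(1+8\bar\tau\mu)(1-\bar\tau\mu)>1$. In both cases there is an eigenvalue $\lambda$ with $|\lambda|>1$.

Take $x,y\in\RR^2\cong\mathbb C$, and start from an eigenvector scaled so that $\cR(z_0)=2\varepsilon$. Then $\cR(z_t)=2\varepsilon|\lambda|^t$. The function $f$ is $L$-smooth and $B^2+A\mu\ge L^2/8$, so $\phi^*=0$. Writing $(u,v)=\nabla f(z_0)$, we have
\[
f(z_0)=\frac{\mu\|u\|^2+2B\ip uv-A\|v\|^2}{2(B^2+A\mu)}\le\frac{4\cR(z_0)^2}L .
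\]
Hence $\Delta_0\le20\varepsilon^2/L\le\Delta$.
\end{proof}

For $\beta=1/L$, Corollary~\ref{cor} and Theorem~\ref{thm:sharp} show that the best constant primal stepsize gives the worst-case iteration complexity
\[
\Theta\Big(\Big(\frac\kappa K+\min\{K,\kappa\}\Big)\frac{L\Delta_0}{\varepsilon^2}\Big).
\]
So, for the residual $\cR$, exact maximization needs the same order of primal steps as a single ascent step. Both need $\sqrt\kappa$ times as many as $K=\lceil\sqrt\kappa\rceil$.

\subsection{Optimality of the number of $x$-gradients}
The bounds in \cite{li,zhang} count calls to the joint gradient, so we need a version that counts $x$-gradients alone. A method is \emph{zero-respecting} \cite{cdhs} if it starts at $0$, and its queries and output are supported on coordinates at which some earlier partial gradient was nonzero. When $g=h=0$ and $z_0=0$, this class contains Algorithm 1, its anchored runs and all linear-span methods.

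\begin{theorem}\label{thm:lower}
Let $\kappa\ge40$ and $0<\varepsilon^2\le10^{-4}L\Delta$. There is a problem satisfying Assumption~\ref{as:f} with $g=h=0$, $\kappa_y\le4$ and $\max\{\phi(0)-\phi^*,\Delta_0\}\le\Delta$ that has the following property. Every zero-respecting method that returns a point with $\cR(z)\le\varepsilon$ or $\|\nabla p(x)\|\le\varepsilon$ uses $\Omega(\sqrt\kappa L\Delta/\varepsilon^2)$ $x$-gradients and $\Omega(\sqrt\kappa L\Delta/\varepsilon^2)$ $y$-gradients.
\end{theorem}

The proof, in Appendix~\ref{app:chain}, follows the idea of \cite{li,zhang} of inserting dual chains into a nonconvex chain. We route each dual link through a primal variable.

\section{Conclusions}\label{sec:concl}
We have determined the stepsize threshold and the iteration complexity of multi-step GDA for composite NCSC problems, for every length of the inner loop and constant stepsizes with $\beta\le1/L_y$. A total ascent time of $1/\sqrt{L\mu}$ per descent step gives the optimal number of primal gradients, and a much more accurate maximization is worse. Our universal constants are not optimized. We have not shown that the decentralized bound survives when exact averaging is replaced by one gossip step, and Theorem~\ref{thm:dec}(ii) does not cover a nonsmooth $h$.

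\appendix
\section{Remaining proofs}
\subsection{Proof of Lemma~\ref{lem:filter}}
Let $\varphi$ be a real even Schwartz function whose Fourier transform $\hat\varphi(\omega)=\int\varphi(s)e^{-i\omega s}ds$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For an integer $N\ge1$, set $\chi_k=\frac1N\varphi(k/N)$. By Poisson summation, $\sum_k\chi_ke^{-ik\omega}=\hat\varphi(N\omega)$ for $|\omega|\le\pi$. In particular, $\sum_k\chi_k=1$.

We have $\|\chi'\|_1\le\frac1N\int|\frac{d\varphi}{ds}|\,ds$ and $\|\psi'\|_1\le(2+\|\chi\|_1)\|\chi'\|_1$, and $\|\chi\|_1$ is bounded uniformly in $N$. Fix $N$ so large that both norms are at most $\theta$.

Since $\sum_kH_k=0$ and $H$ decays rapidly, $Hx$ is square-summable. Its increments are $Ha$, so $(1-e^{-i\omega})\widehat{Hx}(\omega)=\widehat{Ha}(\omega)$. The right side vanishes for $|\omega|\le1/N$, and $|1-e^{-i\omega}|\ge1/(2N)$ for $1/N\le|\omega|\le\pi$. Parseval's identity gives $\|Hx\|_2\le2N\|Ha\|_2$. \qed

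\subsection{The error bound used in Theorem~\ref{thm:dec}(ii)}\label{app:eb}
Let $(\hat x,\hat y)$ be the saddle point of the anchored original problem. Set $\hat y^i=\hat y$ and $L\hat\lambda^i=-\nabla_yf_i(\hat x,\hat y)$. Then $\sum_i\hat\lambda^i=0$, and $(\hat x,\hat\Lambda,\hat Y)$ is a saddle point of the anchored reformulation $\hat F$, with value $\hat\phi(\hat x)$.

At $z=(x,\Lambda,Y)$, let $(u,u_\Lambda,v)$ be the least-norm partial subgradients of $\hat F$, and let $w^i=\nabla_yf_i(x,y^i)-\nabla_yf_i(x,\hat y)$. The quantity
\[
E=\ip u{x-\hat x}+\ip{u_\Lambda}{\Lambda-\hat\Lambda}-\ip v{Y-\hat Y}
\]
is the sum of four Bregman gaps of $\hat F$: a primal one and a dual one, taken at $z$ and at the saddle point. Each primal gap is at least $\frac L2\|x-\hat x\|^2$. The dual gap at $z$ is at least $\frac1{2L}\|w\|^2$ by smoothness, and the other one is at least $\frac\mu2\|Y-\hat Y\|^2$. So
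\[
L\|x-\hat x\|^2+\tfrac1{2L}\|w\|^2+\tfrac\mu2\|Y-\hat Y\|^2\le E .
\]
From $v^i=\nabla_yf_i(x,y^i)+L\lambda^i$ we get $L\|\Lambda-\hat\Lambda\|\le\|v\|+\|w\|+L\|x-\hat x\|$. The Cauchy--Schwarz inequality now gives $E\le C\hat\cR(z)\sqrt{E/L}+C\hat\cR(z)^2/L$. Hence $E\le C\hat\cR(z)^2/L$, and $\|x-\hat x\|+\|\Lambda-\hat\Lambda\|\le C\hat\cR(z)/L$. Finally, by convexity in $(x,\Lambda)$,
\[
\hat F(z)\le\hat F(\hat x,\hat\Lambda,Y)+\ip u{x-\hat x}+\ip{u_\Lambda}{\Lambda-\hat\Lambda}\le\hat\phi(\hat x)+C\hat\cR(z)^2/L .
\]
This proves \eqref{eq:eb}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:chain}
Let $N=\lfloor\sqrt{\kappa/10}\rfloor\ge2$ and $T=\lfloor L\Delta/(4400\varepsilon^2)\rfloor\ge2$. For $y\in\RR^N$, let $(Ey)_i=y_i-y_{i+1}$ for $i<N$. Let $M=E^\top E+N^{-2}I$ and $\gamma=M^{-1}\mathbf e_1$, where $\mathbf e_i$ is the $i$-th unit vector.

Since $M$ is a nonsingular M-matrix, $\gamma\ge0$. Summing rows of $M\gamma=\mathbf e_1$ gives $\sum_i\gamma_i=N^2$ and $\gamma_i-\gamma_{i+1}=N^{-2}\sum_{j>i}\gamma_j$. So $\gamma$ is nonincreasing with mean $N$, and $\gamma_i-\gamma_{i+1}\le(N-i)/N$. Hence $N/2\le\gamma_N\le\gamma_1\le3N/2$. Put $b=\gamma_N^{-1/2}\le1$ and $\lambda=\gamma_1/\gamma_N\le3$.

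\emph{The instance.} The primal variables are $w\in\RR^T$ and $\xi^2,\ldots,\xi^T\in\RR^{N-1}$. The dual variables are $y^2,\ldots,y^T\in\RR^N$. With $\Psi(s)=2\,\dist(s,[0,\frac12])^2$, define
\begin{align*}
\bar f=-w_1+\sum_{t=1}^T\Psi(w_t)+\sum_{t=2}^T\Big(&b(w_{t-1}y^t_1-w_ty^t_N)-\frac\lambda2(w_{t-1}^2+w_t^2)\\
&+\ip{\xi^t}{Ey^t}+\frac12\|\xi^t\|^2-\frac{\|y^t\|^2}{2N^2}\Big).
\end{align*}
This function is $10$-smooth, and its dual Hessian is $-N^{-2}I$. Its primal function vanishes at $0$, and its residual at $0$ is $1$. Minimizing the $t$-th block over $\xi^t$ and then maximizing over $y^t$ gives $-w_{t-1}w_t$. So, with $w_0:=1$, the primal function is at least
\[
\sum_{t=1}^T\big(\Psi(w_t)-w_{t-1}w_t\big)\ge-\tfrac12+\sum_{t=1}^T\big(\Psi(w_t)-w_t^2\big)\ge-T .
\]

\emph{The residual is large while $w_T=0$.} Suppose that $w_T=0$ and that the residual is at most $1/20$. Let $r=\nabla_{\xi^t}\bar f$ and $v=\nabla_{y^t}\bar f$. Then $My^t=b(w_{t-1}\mathbf e_1-w_t\mathbf e_N)+E^\top r-v$. Since $\gamma^\top M\gamma=\gamma_1$ and $\kappa\ge N^2$,
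\[
b\,|\ip\gamma{E^\top r-v}|\le b\sqrt{\gamma_1}\sqrt{\|r\|^2+N^2\|v\|^2}\le\sqrt3/20 .
\]
Thus $by^t_1$ is within $\sqrt3/20$ of $\lambda w_{t-1}-w_t$. By symmetry, $by^t_N$ is within $\sqrt3/20$ of $w_{t-1}-\lambda w_t$. Substituting into $\partial\bar f/\partial w_t$, and setting $w_{T+1}:=0$, we get
\[
|\Psi'(w_t)-w_{t-1}-w_{t+1}|\le(1+2\sqrt3)/20<1/4\qquad(1\le t\le T).
\]
At a negative minimum of $w$, the expression inside the absolute value is at most $2w_t$. So all $w_t\ge-1/8$. At the first $t$ with $w_t\le1/2$, the expression is then less than $-1/2+1/8$, a contradiction.

\emph{Counting queries.} Order the coordinates as
\[
w_1,\ y^2_1,\ \xi^2_1,\ y^2_2,\ \ldots,\ \xi^2_{N-1},\ y^2_N,\ w_2,\ y^3_1,\ \ldots,\ w_T .
\]
Primal and dual coordinates alternate. For every coordinate except $w_1$, the partial derivative vanishes when that coordinate and its neighbors in this order are zero. So each query reveals at most the next coordinate, and only a query of the matching type does so. Reaching $w_T$ therefore takes at least $(T-1)N$ queries of each type.

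\emph{Scaling.} Let $s=200\varepsilon/L$ and $f(z)=\frac{Ls^2}{10}\bar f(z/s)$. Then $f$ is $L$-smooth, and its dual curvature $L/(10N^2)$ lies in $[\mu,4\mu]$. Both $\phi(0)-\phi^*$ and $\Delta_0$ are at most $(4000T+400)\varepsilon^2/L\le\Delta$. Every point with $w_T=0$ has $\cR>\varepsilon$. This also covers the second criterion, because $\|\nabla p(x)\|=\cR(x,y^*(x))$. \qed

\end{document}
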